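\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The stability threshold and the continuum limits of\\ hypergraph $p$-Laplacian equations on perturbed point clouds}
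\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the max-plus-min hypergraph $p$-Laplacian equation on $n$ independent samples from a positive $C^2$ density on a bounded $C^2$ domain in $\R^d$. There are finitely many labels, $p>d\geq2$, and the length scale $\eps_n\to0$ satisfies $n\eps_n^{d+2}/\ln n\to\infty$. Each unlabeled point may be displaced by at most $r_n$.
If $r_n\ll\eps_n^2$, the solutions converge uniformly to the weighted $p$-harmonic extension of the labels. Already for $r_n=0$ this weakens the known hypothesis, in which the exponent is $2d$ instead of $d+2$.
If $r_n\gg\eps_n^2$ and $\eps_n$ decays at least like a power of $n$, then displacing $o(n)$ points, without knowledge of the label values, produces any prescribed assignment of regions to labels as an $L^1$ limit. For $d\geq3$ we determine all $L^1$ limits in this regime. They are exactly the measurable fields of monotone, affine-equivariant functions of the labels.
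\end{abstract}

\section{Introduction}
In semi-supervised learning a function is known at a few points of a large data set and has to be extended to the others. We model the data by a cloud $\Omega_n$ of $n$ independent samples from a density $\rho$ on $\Omega\subset\R^d$, together with a fixed finite set $\cO$ of labeled points. Harmonic extension on a neighborhood graph \cite{zhu} loses the labels as $n\to\infty$. They can be retained by the variational graph $p$-Laplacian with $p>d$ \cite{elalaoui,st}, by the game-theoretic $p$-Laplacian \cite{calder}, or by the graph $\infty$-Laplacian \cite{bcr}.

Hypergraphs give another approach. The energy of Hein et al.\ \cite{hein} sums a power of the oscillation of $u$ over all hyperedges, and Shi and Burger \cite{sb1} found its continuum limit on point clouds. Since this energy is expensive to minimize, they proposed in \cite{sb2} to solve instead
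\begin{equation}\label{eq:simple}
\sum_{e\ni x}\Big(\max_e u+\min_e u-2u(x)\Big)=0,\qquad x\in\Omega_n\setminus\cO .
\end{equation}
Shi \cite{shi} studied \eqref{eq:simple} when the hyperedges are the balls of radius $\eps_n$ around the data points, as one member of a family of hypergraph $p$-Laplacian equations. The continuum limit obtained there is $\dv(\rho^2|\nabla u|^{p-2}\nabla u)=0$. For \eqref{eq:simple} the exponent is $p=d+4$, so the labels survive in every dimension.

The theorem of \cite{shi} assumes $\delta_n\ll\eps_n^2$, where $\delta_n$ is the order of the $\infty$-transport distance between the sample and $\rho$. Up to logarithms this means $n\eps_n^{2d}\to\infty$, and every hyperedge must contain more than $\sqrt n$ points. The results for game-theoretic operators have conditions of the same type, with exponent $\max\{d+4,3d/2\}$ in \cite{calder} and larger exponents in \cite{abp,hanliu}. In contrast, the lower bound on $\eps_n$ for the variational models is only $\delta_n\ll\eps_n$ \cite{st,sb1}, and the graph $\infty$-Laplacian converges on arbitrary clouds whose resolution is $o(\eps_n)$ \cite{bcr}. Similarly, Thorpe and Wang \cite{tw} showed that Laplace learning with a fraction $\beta$ of labeled points tolerates arbitrary displacements of order $\sqrt\beta\,\eps_n$.

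This raises two questions. Is $\delta_n\ll\eps_n^2$ needed for independent samples? And does closeness of the cloud to $\rho$ on the scale $\eps_n$ determine the limit, as one would want from a substitute for the variational model? The purpose of this paper is to show that both answers are negative, and to find out which limits occur. We assume $p>d$, a $C^2$ boundary, and $n\eps_n^{d+2}\gg\ln n$, and we allow every unlabeled point to be displaced by at most $r_n$.

If $r_n\ll\eps_n^2$, the limit is the weighted $p$-Laplacian equation (Theorem \ref{th:stable}). In particular, hyperedges with about $n^{2/(d+2)}$ points suffice. If $r_n\gg\eps_n^2$, $\eps_n$ decays at least polynomially, and $d\geq3$, then every interpolation method that is monotone in the labels and commutes with affine changes of their values is an $L^1$ limit of the same equation (Theorem \ref{th:universal}). The discrete equation has both properties, so no other limits are possible. For $d=2$ we obtain every assignment of regions to labels. Thus $\eps_n^2$ is the exact order of the displacement that the equation tolerates. For $d\geq3$ this can be much less than the typical distance between neighboring samples.

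Both theorems come from one quantity. The highest point of a hyperedge in a direction $\nu$ falls short of the top of its ball by a small gap, and the equation feels the difference of the gaps in the directions $\nu$ and $-\nu$ as a drift. For independent samples a single gap may be far larger than $\eps_n^2$, but the differences cancel in the sum over hyperedges. A carefully chosen displacement biases this cancellation. The bias acts on a very narrow set of gradient directions, which allows us to control it separately for countably many test functions. We then use the resulting nonlinear drift to build wires, averaging gates and median gates inside $\Omega$. The conclusion is similar in spirit to the description of all limits of diffusion energies in three dimensions by Camar-Eddine and Seppecher \cite{cs}. There the coefficients are free, whereas here the equation and the limiting density are fixed.

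Section \ref{se:main} contains the assumptions and the two theorems. In Section \ref{se:cons} we isolate the drift and show that it vanishes below the threshold, and in Section \ref{se:conv} we deduce Theorem \ref{th:stable}. Section \ref{se:drift} constructs the displacements. They are used in Section \ref{se:univ} to prove Theorem \ref{th:universal}. Section \ref{se:concl} lists what remains open.

\section{Assumptions and the main results}\label{se:main}
Let $d\geq2$, let $\Omega\subset\R^d$ be a bounded connected open set with $C^2$ boundary and outward normal $\vec n$, and let $\rho\in C^2(\overline\Omega)$ be a probability density that is positive on $\overline\Omega$. Let $X_1,X_2,\dots$ be independent with density $\rho$. The labeled set $\cO=\{o_1,\dots,o_N\}\subset\Omega$ is fixed, and $f\in\R^N$ is the vector of labels. An \emph{$r$-perturbation} of $\Omega_n=\cO\cup\{X_1,\dots,X_n\}$ is a set of distinct points
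\[
\Omega_n'=\cO\cup\{X_1',\dots,X_n'\}\subset\Omega,\qquad |X_i'-X_i|\leq r .
\]

Let $\eta:[0,1]\to[1,2]$ be Lipschitz, extend it by zero, and put $\eta_\eps(z)=\eps^{-d}\eta(|z|/\eps)$. Fix $k>0$. The hyperedge with center $y\in\Omega_n'$ is $e(y)=\Omega_n'\cap\overline B(y,k\eps_n)$. The equation of \cite{shi} on $\Omega_n'$ is
\begin{equation}\label{eq:main}
\begin{cases}
L_nu_n(x):=\dfrac1{2n\eps_n^2}\displaystyle\sum_{y\in\Omega_n'}\eta_{\eps_n}(y-x)\Big(\max_{e(y)}u_n+\min_{e(y)}u_n-2u_n(x)\Big)=0,& x\in\Omega_n'\setminus\cO,\\
u_n(o_i)=f_i,&1\leq i\leq N.
\end{cases}
\end{equation}
Set
\[
\sigma_1=\frac12\int\eta(|z|)z_1^2\,dz,\qquad \sigma_2=\frac12\int\eta(|z|)\,dz,\qquad p=2+\frac{k^2\sigma_2}{\sigma_1}.
\]
The choice $k=1$, $\eta=1$ gives \eqref{eq:simple} and $p=d+4$. We assume throughout that
\begin{equation}\label{eq:scale}
p>d,\qquad \eps_n\to0,\qquad \frac{n\eps_n^{d+2}}{\ln n}\to\infty .
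\end{equation}

\begin{definition}
A \emph{rule} is a function $\Psi:\R^N\to\R$ that is nondecreasing in each variable and satisfies $\Psi(af+b\mathbf 1)=a\Psi(f)+b$ for all $a,b\in\R$. The set of rules is denoted by $\cR$ and carries the distance $\|\Psi-\Psi'\|=\max_{f\in[0,1]^N}|\Psi(f)-\Psi'(f)|$.
\end{definition}
Coordinates, weighted means, medians and the midrange are rules. Every rule satisfies
\begin{equation}\label{eq:nonexp}
\Psi(f)-\Psi(f')\leq\max_i(f_i-f_i'),
\end{equation}
so $\cR$ is compact. The next statement is the well-posedness result of \cite{sb2,shi} in the form that we need.

\begin{proposition}\label{pr:wp}
Suppose that the graph joining points of $\Omega_n'$ at distance at most $\eps_n$ is connected. Then \eqref{eq:main} has a unique solution, and $f\mapsto u_n(x)$ is a rule for each $x\in\Omega_n'$.
\end{proposition}
\begin{proof}
Existence follows from Brouwer's theorem, and the equation is invariant under $u\mapsto au+b$. It remains to show that $\max(u-v)=\max_{\cO}(u-v)$ for any two solutions. Suppose not. Among the maximizers of $u-v$ choose $x$ with $u(x)$ largest. Subtracting the equations at $x$ gives $\max_{e(y)}u=\max_{e(y)}v+\max(u-v)$ whenever $|y-x|\leq\eps_n$. Hence every maximizer of $u$ on such an $e(y)$ maximizes $u-v$, and so $u\leq u(x)$ on $e(y)$. The equation at $x$ then forces $u=u(x)$ on $e(y)$. Thus $y$ has the same extremal properties as $x$. By connectivity so does a point of $\cO$, a contradiction.
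\end{proof}

All perturbations used below have size $o(\eps_n)$, and the graph is then connected for large $n$ (see Section \ref{se:exp}). We extend $u_n$ to $\Omega$ by its value at a nearest point of $\Omega_n'$. The whole learning method is then described by the map
\[
\Phi_n:\Omega\to\cR,\qquad \Phi_n(x)(f)=u_n(x).
\]

Let $u\in W^{1,p}(\Omega)\subset C(\overline\Omega)$ be the minimizer of $\int_\Omega\rho^2|\nabla u|^p$ subject to $u(o_i)=f_i$. It is the weak solution of
\begin{equation}\label{eq:limit}
\dv(\rho^2|\nabla u|^{p-2}\nabla u)=0\ \text{ in }\Omega\setminus\cO,\qquad u=f\ \text{ on }\cO,\qquad \frac{\partial u}{\partial\vec n}=0\ \text{ on }\partial\Omega .
\end{equation}

\begin{theorem}\label{th:stable}
Assume \eqref{eq:scale} and $r_n/\eps_n^2\to0$. With probability one, for every sequence of $r_n$-perturbations and every $f$, the solutions of \eqref{eq:main} converge uniformly to the solution of \eqref{eq:limit}.
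\end{theorem}

\begin{theorem}\label{th:universal}
Assume \eqref{eq:scale}, $\eps_n\leq n^{-\gamma}$ for some $\gamma>0$, and $r_n/\eps_n^2\to\infty$. With probability one the following holds.
\begin{enumerate}
\item[(i)] If $d\geq3$, then for every measurable $\Phi:\Omega\to\cR$ there are $r_n$-perturbations, which displace only $o(n)$ points, such that
\[
\int_\Omega\|\Phi_n(x)-\Phi(x)\|\,dx\to0 .
\]
\item[(ii)] If $d=2$, the same is true for every measurable $\Phi$ whose values are coordinate maps $f\mapsto f_i$.
\end{enumerate}
\end{theorem}
Since $\cR$ is closed, every limit of $\Phi_n$ takes values in $\cR$ almost everywhere. Part (i) therefore describes the set of continuum limits completely.

\begin{remark}
For every $d\geq2$ and every measurable partition $\Omega=\Omega^1\cup\dots\cup\Omega^N$, one sequence of perturbations gives $u_n\to\sum_if_i1_{\Omega^i}$ in $L^1$ for all $f$ at once. With one-hot labels, the limiting classifier is thus arbitrary. The set $\Omega^i$ need not lie anywhere near $o_i$.
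\end{remark}

\begin{remark}
Let $\delta_n=(\ln n)^{3/4}n^{-1/2}$ for $d=2$ and $\delta_n=(\ln n/n)^{1/d}$ for $d\geq3$. Suppose that \eqref{eq:scale} holds and $\eps_n^2\ll\delta_n$. The equation converges to \eqref{eq:limit} on the sample itself. Taking $\eps_n^2\ll r_n\ll\delta_n$, we obtain clouds with the same transport bound $C\delta_n$ on which it does not. So the hypothesis of \cite{shi} is the correct one for any argument that uses only this bound. If $d\geq3$ and $\eps_n=n^{-a}$ with $\frac1{2d}<a<\frac1{d+2}$, one can even take $r_n\ll n^{-1/d}$.
\end{remark}

\section{Consistency for the hypergraph $p$-Laplacian operator}\label{se:cons}
From now on we write
\[
\eps=\eps_n,\qquad R=k\eps,\qquad K=n\eps^d,\qquad h=\eps K^{-2/(d+1)} .
\]
By \eqref{eq:scale}, $K\geq n^{2/(d+2)}$ for large $n$, and $K^{-1/2}=o(\eps)$. The constants $c,C>0$ do not depend on $n$. Where $\nabla\varphi\neq0$, put
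\[
\cL\varphi=\Delta\varphi+(p-2)\frac{\nabla\varphi\cdot D^2\varphi\nabla\varphi}{|\nabla\varphi|^2}+2\nabla\ln\rho\cdot\nabla\varphi
=\frac{\dv(\rho^2|\nabla\varphi|^{p-2}\nabla\varphi)}{\rho^2|\nabla\varphi|^{p-2}} .
\]
We often use that $L_n$ is monotone: if $x\notin\cO$ maximizes $u_n-\varphi$ over the points of the cloud within distance $(k+1)\eps$, then $L_n\varphi(x)\geq L_nu_n(x)=0$.

\subsection{The drift}\label{se:exp}
Extend $\rho$ to a Lipschitz function on $\R^d$ that lies between two positive constants. Let $Z_n$ be an independent Poisson process on $\R^d\setminus\Omega$ with intensity $n\rho$. These exterior points are only a device for treating the boundary. They are never displaced and do not enter \eqref{eq:main}.

For $y\in\Omega_n'$ and a unit vector $\nu$, define the \emph{gap} and the \emph{cap} of height $t$ by
\begin{align*}
g(y,\nu)&=R-\max\{\nu\cdot(z-y):z\in(\Omega_n'\cup Z_n)\cap\overline B(y,R)\},\\
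\cC(y,\nu,t)&=\{z\in\overline B(y,R):\nu\cdot(z-y)\geq R-t\}.
\end{align*}
Thus $g(y,\nu)>t$ exactly when the cap contains no point. The cap lies within $\sqrt{2Rt}$ of its \emph{tip} $y+R\nu$, and
\begin{equation}\label{eq:capvol}
n|\cC(y,\nu,t)|\asymp(t/h)^{(d+1)/2},\qquad 0<t\leq R.
\end{equation}
So $h$ is the typical gap of the sample. With $\phi(z)=\eta_\eps(z)\,\nu\cdot z$ and $A(y)=g(y,\nu)-g(y,-\nu)$, set
\[
\ell_n=\frac1n\sum_{y\in\Omega_n'}\phi(y-x)-\int_\Omega\phi(y-x)\rho(y)\,dy,\qquad
G_n=\frac1n\sum_{y\in\Omega_n'}\eta_\eps(y-x)A(y).
\]
The \emph{drift} of the cloud is
\[
b_n(x,\nu)=\eps^{-2}\big(\ell_n-\tfrac12G_n\big),\qquad (x,\nu)\in\overline\Omega\times S^{d-1}.
\]
It is odd in $\nu$. For later use we note that
\begin{equation}\label{eq:phi}
\int\sup_{|z|\leq r}|\phi(y+z)-\phi(y)|\,dy\leq Cr,\qquad r\leq\eps .
\end{equation}

By \cite{gts}, almost surely and for large $n$, there is a map that pushes $\rho\,dx$ to $\frac1n\sum_i\delta_{X_i}$ and moves no point by more than $C\delta_n=o(\eps)$. Also, by a union bound, every exterior point near $\Omega$ is within $C\delta_n$ of $Z_n$. For $r_n$-perturbations with $r_n=o(\eps)$ this has the following consequences. All gaps are $O(\delta_n+r_n)$. The graph in Proposition \ref{pr:wp} is connected. Balls in $\Omega$ of radius comparable to $\eps$ contain a number of points comparable to $K$. Finally, for each polynomial $P$ and uniformly in $x$,
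\begin{equation}\label{eq:moments}
\frac1n\sum_{y\in\Omega_n'}\eta_\eps(y-x)P\Big(\frac{y-x}\eps\Big)=\int_\Omega\eta_\eps(y-x)P\Big(\frac{y-x}\eps\Big)\rho(y)\,dy+o(1).
\end{equation}

\begin{lemma}\label{le:exp}
Consider a sequence of perturbations of size $o(\eps)$.
\begin{enumerate}
\item[(i)] Let $B=\overline B(x,(k+1)\eps)\subset\Omega$, $\varphi\in C^2(B)$, $\xi=\nabla\varphi(x)\neq0$ and $M=\max_B|D^2\varphi|$. Then
\[
\big|L_n\varphi(x)-\sigma_1\rho(x)\cL\varphi(x)-|\xi|\,b_n(x,\xi/|\xi|)\big|\leq C\osc_BD^2\varphi+CM\sqrt{\eps M/|\xi|}+o(1)(M+|\xi|),
\]
where $o(1)$ is uniform in $x$ and $\varphi$.
\item[(ii)] Let $\varphi\in C^2(\R^d)$, $\Omega_n'\ni x_n\to x_0\in\partial\Omega$, $\nabla\varphi(x_0)\cdot\vec n(x_0)>0$ and $\xi_n=\nabla\varphi(x_n)$. Then
\[
L_n\varphi(x_n)\leq\sigma_1\rho(x_0)\cL\varphi(x_0)+|\xi_n|\,b_n(x_n,\xi_n/|\xi_n|)+o(1).
\]
\end{enumerate}
\end{lemma}
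\begin{proof}
(i) Put $\nu=\xi/|\xi|$ and $q(z)=\varphi(z)-\varphi(x)-\xi\cdot(z-x)$. On $B$ we have $|q|\leq C\eps^2M$ and $|\nabla q|\leq C\eps M$. Let $z_1$ and $z_2$ maximize $\varphi$ and $\xi\cdot z$ over $e(y)$. Then
\[
q(z_2)\leq\max_{e(y)}\varphi-\varphi(x)-\xi\cdot(z_2-x)\leq q(z_1).
\]
Both points lie in a cap of height $o(\eps)+C\eps^2M/|\xi|$. Hence $q(z_1)$ and $q(z_2)$ differ from $q(y+R\nu)$ by at most $C\eps^2M(o(1)+\sqrt{\eps M/|\xi|})$. Treat the minimum in the same way and expand $q$ at the two tips. Up to $\eps^2$ times the asserted error, $\frac12(\max_{e(y)}\varphi+\min_{e(y)}\varphi)-\varphi(x)$ equals $T(y)-\frac12|\xi|A(y)$, where
\[
T(y)=\xi\cdot(y-x)+\tfrac12(y-x)\cdot D^2\varphi(x)(y-x)+\tfrac12R^2\,\nu\cdot D^2\varphi(x)\nu .
\]
Sum over $y$ and apply \eqref{eq:moments} to the last two terms of $T$. Up to the asserted error,
\begin{equation}\label{eq:T}
L_n\varphi(x)=|\xi|\,b_n(x,\nu)+\eps^{-2}\int_\Omega\eta_\eps(y-x)T(y)\rho(y)\,dy .
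\end{equation}
Expanding $\rho$ at $x$ and using $k^2\sigma_2=(p-2)\sigma_1$ gives (i).

(ii) Add the points of $Z_n$ to the hyperedges. The maxima can only increase. The minima do not change, because they are attained within $o(\eps)$ of $y-R\nu$, and this point lies in $\Omega$ at distance at least $c\eps$ from $\partial\Omega$. So \eqref{eq:T} holds with $\leq$ in place of equality, up to $o(1)$.

We claim that the integral of $\eta_\eps T\rho$ over $B(x_n,\eps)\setminus\Omega$ is nonnegative for large $n$. In the variable $z=(y-x_n)/\eps$, this region lies between the two sets $\{|z|<1,\ z\cdot\vec n(x_0)>t_n\pm o(1)\}$, where $t_n=\dist(x_n,\partial\Omega)/\eps$. Moreover $T=\eps\,\xi_n\cdot z+O(\eps^2)$. If $t_n\geq1-c$ with $c$ small, then $T>0$ on the region. If $t_n\leq1-c$, the integral of $\eta(|z|)\,\xi_n\cdot z$ is bounded below by a positive constant, since its tangential part is $o(1)$ by symmetry. This proves the claim, and the proof also works for a $C^2$ extension of $\rho$. With that extension we may integrate over the whole ball and finish as in (i).
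\end{proof}

\subsection{Concentration of the drift}\label{se:conc}
In this subsection, until Proposition \ref{pr:small}, we assume $\eps\leq n^{-\gamma}$ and consider $r$-perturbations with $r=\Lambda\eps^2$, where $\Lambda>0$ is fixed. A probability is called \emph{overwhelming} if it is $1-O(n^{-m})$ for every $m$. We replace $\{X_1,\dots,X_n\}\cup Z_n$ by a Poisson process $\Pi$ of intensity $n\rho$. This is allowed because $\Pi$ has exactly $n$ points in $\Omega$ with probability at least $cn^{-1/2}$, so overwhelming probabilities transfer to the sample. Expectations of sums over $\Pi$ are computed by the Mecke formula \cite{lp}, $\E\sum_{y\in\Pi}F(y,\Pi)=\int\E F(y,\Pi\cup\{y\})\,n\rho(y)\,dy$.

Let $g_s(y,\nu)$ be the gap of the unperturbed process when $R$ is replaced by $s$. If an $r$-perturbation sends $y$ to $y'$, and the labeled points are ignored, then
\begin{equation}\label{eq:sandwich}
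g_{R+2r}(y,\nu)-4r\leq g(y',\nu)\leq g_{R-2r}(y,\nu)+4r .
\end{equation}
For $|s-R|\leq2r$ and $t\leq R/2$, a cap of height $t$ of $\overline B(y,s)$ has mass $(1+O(\eps))n\rho(y)|\cC(y,\nu,t)|$. Integrating the probability that it is empty and using \eqref{eq:capvol}, we get
\begin{equation}\label{eq:meangap}
\E g_s(y,\nu)=g^0(y)+O(\eps h)=g^0(y)+o(\eps^2),
\end{equation}
where $g^0(y)$ depends on neither $s$ nor $\nu$.

Put $\bar g=(h+\eps^2)\ln^2n$ and $w=\sqrt{R\bar g}$, and divide $\R^d$ into cubes of side $w$. We have $\bar g/\eps\leq n^{-c}$ and
\begin{equation}\label{eq:room}
\bar g\,(w/\eps)^{(d-1)/2}\ln n\leq C\eps\big(K^{-\frac{d+3}{2d+2}}+\eps^{\frac{d+3}4}\big)\ln^Cn=o(\eps^2).
\end{equation}
By Chernoff bounds on nets of polynomial size, the following statements hold near $\Omega$ with overwhelming probability.
\begin{itemize}
\item Every cap of height $\bar g/2$ of a ball with radius in $[R/2,2R]$ meets $\Pi$.
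\item Each cube contains at most $Cnw^d$ points. At most $Cnw^{d-1}\bar g$ of them are within $\bar g$ of any given sphere of radius $\eps$.
\item For $\eps^{5/2}\leq s\leq\eps$, at most $Cn\eps^{d-1}s$ points are within $s$ of any such sphere.
\end{itemize}
On this event all gaps of all $r$-perturbations are at most $\bar g$. Moreover, each of the following operations changes $\ell_n$ and $G_n$ by $o(\eps^2)$. The first is deleting the labeled points, each of which affects only the gaps of centers in $O(1)$ cubes. The second is evaluating the weights in $G_n$ at the unperturbed positions, which costs $O(\bar gr/\eps)$. The third is changing $(x,\nu)$ by at most $\eps^3$.

In all probabilistic estimates we therefore delete the labeled points, use the unperturbed weights in $G_n$, and truncate the gaps at $\bar g$. It is enough to prove such estimates for a fixed pair $(x,\nu)$ with overwhelming probability. Truncation does not affect \eqref{eq:meangap}.

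A random perturbation may use independent marks on the points of $\Pi$ and an independent marked Poisson process. We call it \emph{local} if for each $x$ there is a deterministic set $S$ of $O(1)$ vectors with the following property: the displacement of any $y\in\Pi\cap B(x,(k+2)\eps)$ is determined by the data within distance $Cw$ of $y+S$.

\begin{lemma}\label{le:conc}
For a local $r$-perturbation, $G_n$ and the change in $\ell_n$ caused by the perturbation are within $o(\eps^2)$ of their expectations with overwhelming probability. The same holds for $\frac1n\sum_{y\in\Pi\cap\Omega}\eta_\eps(y-x)g_s(y,\nu)$ with $s=R\pm2r$.
\end{lemma}
\begin{proof}
Group the terms of each sum by the cube that contains the unperturbed point. On the event above, each of the $O((\eps/w)^d)$ groups is bounded by $C\bar g(w/\eps)^d$. The only exception occurs for the change in $\ell_n$, where the $O((\eps/w)^{d-1})$ groups near $\partial B(x,\eps)$ are bounded by $C\bar g(w/\eps)^{d-1}$. Truncating the groups at these values changes the expectations negligibly. The squares of the bounds sum to at most $C\bar g^2(w/\eps)^{d-1}$.

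A truncated gap depends only on its center and on the points within $2w$ of its tip. So each group depends on the data in $O(1)$ cubes, and each cube affects $O(1)$ groups. The groups thus split into $O(1)$ families of independent variables. Hoeffding's inequality bounds the deviation by the left side of \eqref{eq:room}, with probability at least $1-Ce^{-c\ln^2n}$.
\end{proof}

\begin{proposition}\label{pr:small}
Assume \eqref{eq:scale} and $r_n=o(\eps^2)$. Almost surely, $\sup|b_n|\to0$, uniformly over all $r_n$-perturbations.
\end{proposition}
\begin{proof}
For those $n$ with $\eps>n^{-1/(3d)}$ we have $\delta_n=o(\eps^2)$. Then all gaps are $o(\eps^2)$, and so is $\ell_n$, by the transport map and \eqref{eq:phi}.

For the other $n$ we use the preceding estimates, with a small fixed $\Lambda$. By Bernstein's inequality, the unperturbed cloud satisfies
\begin{equation}\label{eq:bernstein}
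\mathbb P(|\ell_n|>\kappa\eps^2)\leq2\exp(-c\kappa^2n\eps^{d+2}),\qquad0<\kappa\leq1 .
\end{equation}
By the point counts above, an $r$-perturbation changes $\ell_n$ by at most $Cr$. By \eqref{eq:sandwich}, \eqref{eq:meangap} and Lemma \ref{le:conc}, all $r$-perturbations satisfy
\[
G_n\leq\frac1n\sum_{y\in\Pi\cap\Omega}\eta_\eps(y-x)\big(g_{R-2r}(y,\nu)-g_{R+2r}(y,-\nu)+8r\big)\leq Cr+o(\eps^2)
\]
with overwhelming probability. Replacing $\nu$ by $-\nu$ gives the lower bound. The Borel--Cantelli lemma yields $\limsup_n\sup|b_n|\leq C\Lambda$, and $\Lambda$ is arbitrary.
\end{proof}

\section{Discrete to continuum convergence}\label{se:conv}
For a sequence of perturbations of size $o(\eps)$ and a vector $f$, let
\[
\bar u(x)=\limsup_{n\to\infty,\ \Omega_n'\ni y\to x}u_n(y),\qquad x\in\overline\Omega .
\]
This function is upper semicontinuous and lies between $\min f$ and $\max f$. We follow the method of Barles and Souganidis \cite{bs}. As the equation is odd in $f$, upper bounds for $\bar u$ are all that we need.

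\subsection{Attainment of the labels}
The barrier $|x|^\alpha$ in the next proof is the one used in \cite{calder,shi}.

\begin{lemma}\label{le:label}
Suppose that $b_n\big(x,\frac{x-o_i}{|x-o_i|}\big)\leq1$ for all large $n$ and all $x\neq o_i$ in a fixed neighborhood of $o_i$. Then $\bar u(o_i)\leq f_i$.
\end{lemma}
\begin{proof}
We may assume $o_i=0$ and $f_i=0$. Fix $0<\alpha<\frac{p-d}{p-1}$ and let $\varphi=|x|^\alpha$. For $m$ large, $r_0$ small and $m\eps<|x|\leq r_0$, Lemma \ref{le:exp}(i) gives
\[
L_n\varphi(x)\leq|x|^{\alpha-2}\Big(\sigma_1\rho(x)\alpha\big((p-1)\alpha-p+d\big)+Cr_0+Cm^{-1/2}+o(1)\Big)<0 .
\]
Let $S(t)\geq0$ be the maximum of $u_n$ over $\Omega_n'\cap\overline B(0,t\eps)$, and choose $C_0$ with $C_0r_0^\alpha>\max f$. The function $u_n-C_0\varphi$ vanishes at $0$, is negative for $|x|>r_0$, and has no maximum in the annulus. Hence
\begin{equation}\label{eq:cone}
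u_n(x)\leq S(m)+C_0|x|^\alpha\qquad\text{on }\Omega_n'.
\end{equation}

Put $m'=m+k+2$ and $v=S(m')-u_n$. This function is nonnegative in $\overline B(0,m'\eps)$, and $v(0)=S(m')$. Let $x\neq0$ and $z$ be points of the cloud with $|x|\leq(m+1)\eps$ and $|z-x|\leq\eps/2$. The centers within $\min\{k,\frac12\}\eps$ of $z$ carry a fixed fraction of the weight at $x$, and their hyperedges contain $z$. The equation at $x$ therefore gives $v(x)\geq cv(z)$. Every point of the cloud in $\overline B(0,m\eps)$ is joined to $0$ by $O(m)$ such steps, so $v\geq c'S(m')$ there. With \eqref{eq:cone} we obtain
\[
S(m)\leq(1-c')S(m')\leq(1-c')\big(S(m)+C\eps^\alpha\big).
\]
Thus $S(m)\leq C\eps^\alpha$, and \eqref{eq:cone} gives $\bar u(0)\leq0$.
\end{proof}

\subsection{Comparison with the weak solution}
We pass from viscosity to weak subsolutions by sup-convolution, following Julin and Juutinen \cite{jj}. Weighting the penalty near the boundary is a standard device for Neumann problems; see for instance \cite{gs}.

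\begin{lemma}\label{le:comp}
Let $v$ be bounded and upper semicontinuous on $\overline\Omega$, with $v\leq f$ on $\cO$. Suppose that $\cL\varphi(y)\geq0$ whenever $\varphi\in C^2(\R^d)$, $v-\varphi$ has a local maximum at $y\in\overline\Omega\setminus\cO$, $\nabla\varphi(y)\neq0$, and either $y\in\Omega$ or $\nabla\varphi(y)\cdot\vec n(y)>0$. Then $v\leq u$, where $u$ solves \eqref{eq:limit}.
\end{lemma}
\begin{proof}
For $y\in\partial\Omega$ and $x\in\overline\Omega$ we have $(y-x)\cdot\vec n(y)\geq-C|x-y|^2$. Choose a smooth function $a>0$ with $\vec n\cdot\nabla\ln a$ large on $\partial\Omega$. Then the symmetric function $P(x,y)=a(x)a(y)|x-y|^2$ satisfies
\begin{equation}\label{eq:P}
\nabla_yP(x,y)\cdot\vec n(y)>0\qquad\text{for }y\in\partial\Omega,\ x\in\overline\Omega\setminus\{y\}.
\end{equation}
For small $t>0$ let $v_t(x)=\max_{y\in\overline\Omega}(v(y)-P(x,y)/t)$. This function is locally semiconvex on $\R^d$, and $v_t\geq v$ on $\overline\Omega$.

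Let $v_t$ be twice differentiable at $x\in\Omega$, with $\xi=\nabla v_t(x)\neq0$. Let $y$ be a maximizer and $s=|x-y|\leq C\sqrt t$. Then $\xi=-\nabla_xP/t$, $|\xi|\asymp s/t$, and $\xi':=\nabla_yP/t=\xi+O(s|\xi|)$. Choose a rotation $O$ with $|O-I|\leq Cs$ that takes the direction of $\xi'$ to that of $\xi$. We have
\[
v(y+z)\leq v_t(x+Oz)+P(x+Oz,y+z)/t,
\]
with equality at $z=0$. At $z=0$ the right side has gradient $\xi'$ and Hessian $O^{T}D^2v_t(x)O+O(s^2/t)$. If $\dist(x,\cO)>C\sqrt t$, the hypothesis and \eqref{eq:P} give $\cL v_t(x)\geq-C\sqrt t\,|\xi|$. Since $p>2$, critical points cause no difficulty, and
\[
\dv(\rho^2|\nabla v_t|^{p-2}\nabla v_t)\geq-C\sqrt t\,|\nabla v_t|^{p-1}
\]
holds pointwise almost everywhere in this part of $\Omega$.

Let $\psi\in W^{1,p}(\Omega)$ be nonnegative and vanish within $C\sqrt t$ of $\cO$. Mollify $v_t$ and integrate by parts against $\psi$. The Hessians of the mollifications are bounded below and converge almost everywhere, so Fatou's lemma applies to the interior term. At $x\in\partial\Omega$ their gradients accumulate in the convex hull of the vectors $-\nabla_xP(x,y)/t$, $y\in\overline\Omega$. These have nonpositive normal components by \eqref{eq:P}, so the upper limit of the boundary term is at most zero. Therefore
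\[
\int_\Omega\rho^2|\nabla v_t|^{p-2}\nabla v_t\cdot\nabla\psi\leq C\sqrt t\int_\Omega\psi|\nabla v_t|^{p-1}.
\]
Fix $\kappa>0$ and take $\psi=(v_t-u-\kappa)_+$. It is bounded uniformly in $t$, and for small $t$ it vanishes in a fixed neighborhood of $\cO$. Subtracting the weak form of \eqref{eq:limit} gives
\[
c\int_\Omega|\nabla\psi|^p\leq C\sqrt t\Big(1+\int_\Omega|\nabla\psi|^p\Big).
\]
By Morrey's inequality, $\psi\to0$ uniformly as $t\to0$. Hence $v\leq u+\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{th:stable}}
By Proposition \ref{pr:small} and Lemma \ref{le:label}, $\bar u\leq f$ on $\cO$. Let $\varphi$ and $y$ be as in Lemma \ref{le:comp} with $v=\bar u$. After adding $|x-y|^4$ to $\varphi$, the maximum is strict. Along a subsequence, the maximizers $x_n$ of $u_n-\varphi$ in a fixed neighborhood of $y$ converge to $y$, and $L_n\varphi(x_n)\geq0$. Lemma \ref{le:exp} and Proposition \ref{pr:small} give $\cL\varphi(y)\geq0$. Thus $\bar u\leq u$ by Lemma \ref{le:comp}. The same inequality for $-f$ gives the matching lower bound. As $u$ is continuous on $\overline\Omega$, the convergence is uniform. \qed

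\section{Perturbations that create a drift}\label{se:drift}
From here on we also assume $\eps\leq n^{-\gamma}$. The next proposition makes the drift very negative along finitely many direction fields. It also keeps the drift almost nonpositive on any compact set that avoids the opposite directions.

\begin{proposition}\label{pr:steer}
Let $\cA$ be a finite union of sets $\{(x,\omega^j(x)):x\in Y_j\}$, where $Y_j\subset\Omega$ is compact and $\omega^j$ is a smooth unit vector field near $Y_j$. Let $\cB$ be compact, with $\cA\subset\cB\subset\overline\Omega\times S^{d-1}$, and suppose that $(x,-\nu)\notin\cB$ for all $(x,\nu)\in\cA$. For every $\kappa>0$ there is $\Lambda$ such that almost surely, for all large $n$, some $\Lambda\eps^2$-perturbation displaces at most $\kappa n$ points and satisfies
\[
b_n\leq\kappa\ \text{ on }\cB,\qquad b_n\leq-1/\kappa\ \text{ on }\cA .
\]
\end{proposition}
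We construct the perturbation at random, with the conventions of Section \ref{se:conc}. If the natural gaps are larger than the displacement, we exploit the empty caps that the sample already has. Otherwise we create empty caps.

\subsection{The construction}
Fix a large number $M$. Choose smooth functions $0\leq\chi^j\leq M$ with compact support in $\Omega$ and $\chi^j=M$ on $Y_j$. Take their supports so small that $|\nu+\omega^j(x)|\geq2c_0>0$ whenever $(x,\nu)\in\cB$ and $x\in\operatorname{supp}\chi^j$. Split each $\chi^j$ by a partition of unity on the scale $\eps^{3/4}$, and replace $\omega^j$ on each piece by one of its values there. We obtain weights $\chi_a$ and constant unit vectors $\omega_a$. Call two unit vectors \emph{aligned} if their distance is at most $\eps^{2/3}$. For large $n$:
\begin{enumerate}
\item[(a)] on a ball of radius $C\eps$ only $O(1)$ weights are nonzero, and each oscillates by $O(\eps^{1/4})$;
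\item[(b)] if $(x,\nu)\in\cB$ and $\chi_a(x)>0$, then $|\nu+\omega_a|\geq c_0$;
\item[(c)] if $(x,\nu)\in\cA$, the weights $\chi_a(x)$ with $\omega_a$ aligned with $\nu$ sum to at least $M$.
\end{enumerate}
If $\nu$ and $\omega$ are aligned and $t\geq\eps^2$, then $|\nu-\omega|\sqrt{2Rt}+R|\nu-\omega|^2=o(t)$. Hence
\begin{equation}\label{eq:aligned}
\cC(y,\omega,t)\subset\cC(y,\nu,2t).
\end{equation}

Let $0<\tau\leq\frac14$ be fixed and put $r=\eps^2/\tau$. We use a Poisson process of \emph{moves}, all of one of the following two types.

\medskip\noindent\emph{Type I, used when $h\geq r$.} For each $z\in\Pi$ and each $a$, the number of moves $(z,a)$ is Poisson with mean $\tau\chi_a(z)$. Such a move concerns only the point $z$. It sends $z$ to $z+r\omega_a$ if $\cC(z+r\omega_a,\omega_a,2h)$ contains no point of $\Pi$, and otherwise leaves it in place.

\medskip\noindent\emph{Type II, used when $h\leq r$.} Let $Q$ be the cylinder with center $z$, axis $\omega_a$, radius $w$ and height $3r\lceil w/r\rceil$, and let $Q'=Q-R\omega_a$. Moves $(z,a)$ occur with intensity $\tau\chi_a(z)|Q|^{-1}dz$, independently of $\Pi$, and concern the points of $Q\cup Q'$. Cut both cylinders into corresponding blocks. Each block consists of a lower, a middle and an upper slab of thickness $r$, where $\omega_a$ points upward. Every point of $\Pi$ carries a fair coin. The move gives the $i$th block an independent uniform state $\zeta_i\in\{1,-1,0\}$ and translates points by $\pm r\omega_a$ as follows.
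\begin{center}
\begin{tabular}{c|l|l}
$\zeta_i$ & all points in block $i$ of $Q$ & points in block $i$ of $Q'$ whose coin shows heads\\ \hline
$1$ & middle slab to upper slab & lower slab to middle slab\\
$-1$ & no change & middle slab to lower slab\\
$0$ & middle slab to lower slab & no change
\end{tabular}
\end{center}

For both types, a point that is concerned by exactly one move is displaced as that move prescribes. All other points stay. This is a local $r$-perturbation. Given $\Pi$, each point is displaced with probability at most $C\tau$. In this section $C$ may depend on $M$, $\cA$ and $\cB$, but not on $\tau$.

\subsection{Reduction to a single move}
Fix $(x,\nu)$, and let $\lambda=n\rho(x)$. Apply a single move with direction $\omega$ to a homogeneous Poisson process of intensity $\lambda$, to which a point at $z$ is added in the case of type I. Define the \emph{response} $\Gamma(\nu,\omega)$ as the expected change of $\sum_yA(y)$ for type I, and as this expected change divided by $\lambda|Q|$ for type II.

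\begin{lemma}\label{le:linear}
The expected change in $\ell_n$ is $O(\tau\eps^2)+o(\eps^2)$, and
\[
\E G_n=2\sigma_2\rho(x)\,\tau\sum_a\chi_a(x)\Gamma(\nu,\omega_a)+O(\tau\eps^2)+o(\eps^2).
\]
\end{lemma}
\begin{proof}
Without moves, $\E G_n=o(\eps^2)$ by \eqref{eq:meangap}. This settles the case of $x$ close to $\partial\Omega$, where there are no moves. In general we use the following elementary estimate. If $F$ is a bounded function of a Poisson process whose intensity measure $\pi$ has total mass $m$, then
\begin{equation}\label{eq:poisson}
\Big|\E F-F(\emptyset)-\int\big(F(\{\mathsf m\})-F(\emptyset)\big)\,d\pi(\mathsf m)\Big|\leq2m^2\osc F .
\end{equation}
It follows by separating the cases of zero, one and several points.

Condition on $\Pi$ and the coins, fix a center $y$, and let $F$ be the value of $A$ at the new position of $y$. By \eqref{eq:sandwich},
\[
\osc F\leq W:=\sum_\pm\big(g_{R-2r}(y,\pm\nu)-g_{R+2r}(y,\pm\nu)+8r\big),
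\]
and $\E W\leq Cr$ by \eqref{eq:meangap}. We claim that $F$ depends only on a set of moves of mass at most $C\tau J$, where $J\geq1$ and
\begin{equation}\label{eq:JW}
\E[J^2W]\leq Cr .
\end{equation}
For type II we can take $J=1$. Indeed, only points within $Cw$ of $y$ or of the two tips matter, and $|Q|\asymp w^d$.

For type I let $g_*=\max_\pm g_{R-2r}(y,\pm\nu)$. In any $r$-perturbation, the points that realize the two gaps come from the caps of $\overline B(y,R+2r)$ with height $g_*+8r$ and directions $\pm\nu$. Let $J-1$ be the number of points in these caps. By \eqref{eq:capvol} and $r\leq h$, all moments of $J$ and of $g_*/h$ are bounded. We always have $W\leq2g_*+16r$. Moreover $W=8r$ unless one of these points lies outside $\overline B(y,R-2r)$. Given $\Pi\cap\overline B(y,R-2r)$, the number of such points is Poisson with mean at most $C(r/h)(1+g_*/h)^{(d-1)/2}$. Thus $\E[J^2W]\leq Cr+Ch\cdot r/h$, which is \eqref{eq:JW}.

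Now apply \eqref{eq:poisson} and sum over $y$. The total error is $O(\tau^2r)=O(\tau\eps^2)$. In the single-move term we first replace $\chi_a(z)$ by $\chi_a(x)$. By (a) and \eqref{eq:JW}, this costs $O(\eps^{1/4}\tau r)$. Next we replace $\rho$ by $\rho(x)$, which changes all intensities by a factor $1+O(\eps)$. After a single move, an expected truncated gap is the integral over $[0,\bar g]$ of a bounded combination of void probabilities $e^{-m}$, and each of these changes by $O(\eps)$. For a given center, the moves that can affect its truncated gaps have expected mass $O(\ln^Cn)$. For type I this follows from \eqref{eq:capvol} and $\bar g\leq2h\ln^2n$. So the second replacement costs $O(\eps\bar g\ln^Cn)=o(\eps^2)$.

The resulting expression is translation invariant except for the weight $\eta_\eps(y-x)$. Integration over the position of the move turns this weight into $\int\eta_\eps=2\sigma_2$. This proves the formula for $\E G_n$.

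For $\ell_n$ apply the same argument to $\phi(y'-x)$, where $y'$ is the new position of $y$, and use \eqref{eq:phi} in place of \eqref{eq:JW}. After the two replacements, the law of the displacement $y'-y$ does not depend on $y$. The single-move term then vanishes, since $\int(\phi(y+z)-\phi(y))\,dy=0$ for every $z$.
\end{proof}

\subsection{The response to a single move}
\begin{lemma}\label{le:response}
There is $c_1>0$, depending only on $d$, $k$ and $\rho$, with the following property. Let $|\nu+\omega|\geq c_0$ and let $n$ be large. Put $I=1$ if $\nu$ and $\omega$ are aligned, and $I=0$ otherwise. Then
\[
\Gamma(\nu,\omega)\geq c_1rI\quad\text{for type I},\qquad\Gamma(\nu,\omega)\geq c_1rI-Ch\quad\text{for type II}.
\]
\end{lemma}
\begin{proof}
Write $m(t)=\lambda|\cC(0,\nu,t)|$.

\emph{Type I.} Let $z'=z+r\omega$ and $V=\cC(z',\omega,2h)$. The move acts only if $V$ is empty, which has probability $e^{-m(2h)}\geq c$. Condition on this event, so that the process is Poisson on the complement of $V$. For $z''\in\{z,z'\}$ we compute the expected change of $\sum_yA(y)$ when a point is inserted at $z''$. Put $s(t)=\lambda|\cC(z'',\nu,t)\cap V|$. Since $|\nu+\omega|\geq c_0$, the opposite cap $\cC(z'',-\nu,\bar g)$ does not meet $V$. The new point therefore contributes
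\[
\E A(z'')=\int_0^{\bar g}e^{-m(t)}\big(e^{s(t)}-1\big)\,dt .
\]
It also lowers the gaps of other centers. We have $z''\in\cC(y,\pm\nu,t)$ if and only if $y\in\cC(z'',\mp\nu,t)$. A cap of height $t\leq\bar g$ that contains $z''$ is disjoint from $V$, so it was empty with probability $e^{-m(t)}$. By the Mecke formula, the sum of the gaps in direction $\nu$ falls by $\int e^{-m}m\,dt$ in expectation. The sum of the gaps in direction $-\nu$ falls by $\int e^{-m}(m-s)\,dt$, because there are no centers in $V$. The total expected change is
\begin{equation}\label{eq:insert}
\int_0^{\bar g}e^{-m(t)}\big(e^{s(t)}-1-s(t)\big)\,dt .
\end{equation}

Now $V\cap\overline B(z,R)=\cC(z,\omega,2h-r)$. So when $z''$ passes from $z$ to $z'$, the value $s(t)$ increases from $\lambda|\cC(0,\nu,t)\cap\cC(0,\omega,2h-r)|$ to $\lambda|\cC(0,\nu,t)\cap\cC(0,\omega,2h)|$. As $e^s-1-s$ is increasing for $s\geq0$, we get $\Gamma\geq0$. In the aligned case let $4h\leq t\leq5h$. By \eqref{eq:aligned}, $s(t)$ goes from $m(2h-r)\geq c$ to $m(2h)\geq m(2h-r)+cr/h$. Hence \eqref{eq:insert} increases by at least $cr$.

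\emph{Type II.} Given the states, the perturbed process is Poisson with intensity $\lambda\theta$. Here $0\leq\theta\leq2$, $\theta=1$ outside $Q\cup Q'$, and
\[
\theta=1+\tfrac12\zeta_i\,(1_{\rm middle}-1_{\rm lower})\qquad\text{in block $i$ of }Q' .
\]
Let $D(y,\nu)$ be the expected truncated gap at $y$ given the states, minus its value for the homogeneous process. By the Mecke formula,
\[
|Q|\,\Gamma=\E\int\theta(y)\big(D(y,\nu)-D(y,-\nu)\big)\,dy .
\]
The function $D$ vanishes unless the tip is within $2w$ of $Q$ or of $Q'$. Write $D=D_Q+D_{Q'}$ accordingly. Near $Q'$ we have $\theta\geq\frac12$, so $|D_{Q'}|\leq Ch$, and this part contributes $O(h|Q|)$.

The law of $\theta$ on $Q$ is invariant under reflection through $z$, which reverses the order of the blocks and exchanges the states $1$ and $0$. Hence $\E\int(D_Q(y,\nu)-D_Q(y,-\nu))\,dy=0$, and in the part with $D_Q$ we may replace $\theta$ by $\theta-1$. On $Q$ both $D_Q(\cdot,\pm\nu)$ vanish, because $w=o(R)$. On $Q'$ the function $D_Q(\cdot,-\nu)$ vanishes, because $|\nu+\omega|\geq c_0$. We are left with
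\[
|Q|\,\Gamma=\frac16\sum_i\Big(\int_{{\rm middle}_i}-\int_{{\rm lower}_i}\Big)d_i(y)\,dy+O(h|Q|),
\]
where the slabs are those of $Q'$ and
\[
d_i(y)=\E[D_Q(y,\nu)\mid\zeta_i=1]-\E[D_Q(y,\nu)\mid\zeta_i=-1].
\]

If $y$ is in the lower slab, its ball does not reach the middle slab of block $i$ of $Q$, so $d_i(y)=0$. If $y$ is in the middle slab, its ball does not reach the upper slab. Changing $\zeta_i$ from $-1$ to $1$ then only removes points from its caps, so $d_i(y)\geq0$.

Finally, let $\nu$ and $\omega$ be aligned, and let $y$ lie in the upper half of the middle slab, within $w/2$ of the axis. By \eqref{eq:aligned}, $\cC(y,\nu,r/4)\subset\cC(y,\omega,r/2)$, and this set lies in the middle slab of block $i$ of $Q$. If $\zeta_i=1$, the gap is therefore at least $r/4$. If $\zeta_i=-1$, it exceeds $t$ with probability at most $\exp(-c(t/h)^{(d+1)/2})$. For $t\leq r/4$ this is \eqref{eq:capvol}, for $t\leq8r$ it follows by monotonicity, and for $t>8r$ it follows from \eqref{eq:sandwich}. Thus $d_i(y)\geq r/4-Ch$. These points $y$ fill a fixed fraction of $Q'$, which completes the proof.
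\end{proof}

\subsection{Proof of Proposition \ref{pr:steer}}
Combine Lemmas \ref{le:conc}, \ref{le:linear} and \ref{le:response} with \eqref{eq:bernstein} and properties (b), (c), on $\eps^3$-nets of $\cA$ and $\cB$. Since $\tau r=\eps^2$, with overwhelming probability
\[
b_n\leq-c_2M\,1_{\cA}+C\tau+C\tau h/\eps^2+o(1)\qquad\text{on }\cB .
\]
The term with $h$ is absent for type I, and $c_2>0$ does not depend on $M$. Choose $M$ with $c_2M\geq\kappa+1/\kappa$, and then choose $\tau_0$ small. If $h\geq\eps^2/\tau_0$, use type I with $\tau=\tau_0$. Otherwise use type II with $\tau=\tau_0^2$. In both cases the error terms are at most $C\tau_0+o(1)\leq\kappa$, and we can take $\Lambda=\tau_0^{-2}$.

By Fubini's theorem and the Borel--Cantelli lemma, almost surely and for large $n$, these bounds hold with conditional probability greater than $\frac12$ given the sample and $Z_n$. By Markov's inequality, at most $C\tau_0n\leq\kappa n$ points are displaced with conditional probability at least $\frac12$. Some realization has both properties. \qed

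\section{Continuum limits above the threshold}\label{se:univ}
\subsection{A maximum principle for the limit}
A \emph{Hamiltonian} is a continuous function $H:\overline\Omega\times\R^d\to\R$ with $H(x,t\xi)=tH(x,\xi)$ for all $t\in\R$. The Hamiltonian $(P-x)\cdot\xi$ is called the \emph{sink} at $P$. A $C^2$ function $\varphi$ is a \emph{barrier at $x$} if $\nabla\varphi(x)\neq0$ and
\[
\text{either}\quad H(x,\nabla\varphi(x))<0,\qquad\text{or}\quad H(x,\nabla\varphi(x))=0\ \text{ and }\ \cL\varphi(x)<0 .
\]

\begin{lemma}\label{le:mp}
Let $r_n/\eps_n^2\to\infty$, and let $H$ be a Hamiltonian that equals the sink at $o_i$ near each $o_i$. Almost surely there are $r_n$-perturbations of size $o(\eps)$, displacing $o(n)$ points, such that for every $f$ the following holds.
\begin{enumerate}
\item[(i)] $\bar u\leq f$ on $\cO$.
\item[(ii)] Let $U\Subset\Omega\setminus\cO$ be open and let $\varphi=\min\{\varphi_1,\varphi_2\}$, where $\varphi_i\in C^2(\R^d)$ is a barrier at each point of $U$ at which $\varphi_i=\varphi$. Then $\max_{\overline U}(\bar u-\varphi)=\max_{\partial U}(\bar u-\varphi)$.
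\end{enumerate}
\end{lemma}
\begin{proof}
List the polynomials of degree at most two with rational coefficients as $q_1,q_2,\dots$. For each $m$ apply Proposition \ref{pr:steer} with $\kappa=1/m$, with $\cB=\{H\leq0\}$, and with
\[
\omega^j=\frac{\nabla q_j}{|\nabla q_j|},\qquad Y_j=\big\{x\in\Omega:\dist(x,\partial\Omega)\geq\tfrac1m,\ H(x,\nabla q_j(x))\leq-\tfrac1m\big\},\qquad j\leq m .
\]
Its hypothesis holds because $H$ is odd. Let $m=m_n\to\infty$ so slowly that the perturbations exist and have size at most $\min\{r_n,\eps^{3/2}\}$. Then $b_n\leq1/m_n$ on $\cB$, and Lemma \ref{le:label} gives (i). By Lemma \ref{le:exp}(i), $L_nq_j\to-\infty$ locally uniformly on $\{x\in\Omega:H(x,\nabla q_j(x))<0\}$.

It follows that, for $\psi\in C^2$, the function $\bar u-\psi$ has no local maximum at a point $x_0\in\Omega\setminus\cO$ with $H(x_0,\nabla\psi(x_0))<0$. Otherwise choose $q_j$ close to the second order Taylor polynomial of $\psi+|x-x_0|^2$. We can arrange that, on a small closed ball around $x_0$, $H(x,\nabla q_j)<0$ and $\bar u-q_j$ attains its maximum only in the interior. Along a subsequence, the maximizers of $u_n-q_j$ in this ball stay away from its boundary. There $L_nq_j\geq0$, a contradiction.

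Suppose that (ii) fails. Along a subsequence, maximizers $x_n$ of $u_n-\varphi$ on $\Omega_n'\cap\overline U$ converge to a maximizer $x_0\in U$ of $\bar u-\varphi$, and $\varphi(x_n)=\varphi_i(x_n)$ for a fixed $i$. Then $x_n$ maximizes $u_n-\varphi_i$, and $H(x_n,\nabla\varphi_i(x_n))\leq0$. Hence
\[
0\leq L_n\varphi_i(x_n)\leq\sigma_1\rho(x_0)\cL\varphi_i(x_0)+o(1).
\]
Since $\varphi_i$ is a barrier at $x_0$, we must have $H(x_0,\nabla\varphi_i(x_0))<0$. But $x_0$ maximizes $\bar u-\varphi_i$, contrary to the previous paragraph.
\end{proof}

We use (ii) with $\varphi=\psi+\lambda D$, where $D\geq0$ is a $C^2$ function with zero set $F$. If the barrier condition holds for every $\lambda>0$, then letting $\lambda\to\infty$ gives
\begin{equation}\label{eq:loc}
\max_{F\cap\overline U}(\bar u-\psi)=\max_{F\cap\partial U}(\bar u-\psi).
\end{equation}
In each application the first and second derivatives of $D$ vanish on $F$, so $D$ does not contribute to $\cL\varphi$ there.

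\subsection{Wires and gates}
We describe three pieces in local coordinates. They may be moved rigidly and scaled. Each piece is a compact set with one \emph{head} and one or more \emph{feet}. We prescribe $H$ in some neighborhood of the piece minus its feet, and we bound the value of $\bar u$ at the head by its values at the feet. Close to each foot, the prescribed $H$ is the sink at that foot. Near the head, $H$ agrees with the sink at the head on an open half-space whose boundary contains the head. We call this half-space the \emph{back side}.

\medskip\noindent\textbf{The segment.} The head is $0$ and the foot is $l\be_1$. Let
\begin{equation}\label{eq:axis}
H(x,\xi)=\beta(x_1)\xi_1-\sum_{j\geq2}c_j(x_1)\,x_j\xi_j,
\end{equation}
with $\beta(s)=\min\{|s|,l-s\}$ and $c_j=1$. The back side is $\{x_1<0\}$. We claim that
\begin{equation}\label{eq:wire}
\bar u(0)\leq\bar u(l\be_1).
\end{equation}
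Take $D=(x_1)_-^4+\sum_{j\geq2}x_j^4$ and $\psi=-\kappa e^{\mu x_1}$, where $\kappa>0$ and $\mu$ is so large that $\cL\psi<0$. Let $U$ be a thin cylinder around the axis that starts just behind $0$ and ends at $l'<l$. Then $\partial_1\varphi<0$, and $H(x,\nabla\varphi)<0$ on $U\setminus\{0\}$. At $0$ we have $H=0$ and $\cL\varphi<0$. By \eqref{eq:loc}, $\bar u(0)\leq\bar u(l'\be_1)+O(\kappa)$. Let $\kappa\to0$ and $l'\to l$, and use upper semicontinuity.

The same proof covers two variants. First, the $c_j$ may be any nonnegative continuous functions that equal $1$ near $0$. Second, $H$ may be the sink at the foot along the whole segment.

\medskip\noindent\textbf{The averaging gate.} Start with the \emph{bar} $[-\be_1,2\be_1]$, whose ends are the feet $P_-$ and $P_+$. Use \eqref{eq:axis} with $c_j=1$ and a continuous $\beta$ that is negative on $(-1,0)$, zero on $[0,1]$ and positive on $(1,2)$. We require $s+\beta(s)\in[-1,2]$, with the value $-1$ for $s$ near $-1$ and the value $2$ for $s$ near $2$. Let $S$ be the function with $S(0)=0$, $S(1)=1$ and $S'(s)$ proportional to $\rho(s\be_1)^{-2/(p-1)}$. Then $\cL[\tilde\psi(S(x_1))]=(p-1)(S')^2\tilde\psi''$ on the bar.

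Fix $s_-\in(-1,0)$ and $s_+\in(1,2)$, and put $a_\pm=\bar u(s_\pm\be_1)$. Let $\psi_*$ equal $a_-$ on $[s_-,0]$, $(1-S)a_-+Sa_+$ on $[0,1]$, and $a_+$ on $[1,s_+]$. This function is a uniform limit of functions $\psi=\min\{\psi_1,\psi_2\}$ with the following properties: $\psi_1'>0>\psi_2'$, the two graphs cross in $(0,1)$, and on $[0,1]$ both functions have negative second derivative with respect to $S$. Indeed, if $a_-\leq a_+$, take $\psi_1$ close to $\psi_*$, rounding the corner at $0$ on its left, and take $\psi_2$ almost constant, crossing $\psi_1$ just before $1$. The other case is symmetric.

Take $D=\sum_{j\geq2}x_j^4$, and let $U$ be a thin cylinder over $(s_-,s_+)$. Where $\psi_i=\psi$ we have $H(x,\nabla\varphi_i)=\beta\psi_i'-4\lambda D\leq0$. Equality holds only on $[0,\be_1]$, where $\cL\varphi_i<0$. So \eqref{eq:loc} gives $\bar u(s\be_1)\leq\psi_*(s)$. Letting $s_\pm$ tend to the ends, we obtain
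\begin{equation}\label{eq:barmax}
\bar u\leq\max\{\bar u(P_-),\bar u(P_+)\}\quad\text{on the bar},
\end{equation}
and $\bar u(s\be_1)\leq(1-S(s))\bar u(P_-)+S(s)\bar u(P_+)$ for $0<s<1$.

Given $\vartheta\in(0,1)$, attach a segment perpendicular to the bar that ends at the point where $S=\vartheta$. On this segment let the coefficient $c_j$ of the direction of the bar decrease to $0$ before the end. The two Hamiltonians then agree near the junction. The head $P$ of the segment is the head of the gate. By the first variant of \eqref{eq:wire},
\begin{equation}\label{eq:avg}
\bar u(P)\leq(1-\vartheta)\bar u(P_-)+\vartheta\,\bar u(P_+).
\end{equation}

\medskip\noindent\textbf{The median gate} ($d\geq3$). Put $t(x)=x_1+x_2+x_3$. For a two-element set $I\subset\{1,2,3\}$, let $F_I$ be the convex cone spanned by the $\be_i$ with $i\in I$. The gate is the union of the three triangles $F_I\cap\{t\leq1\}$. Its head is $0$ and its feet are $\be_1,\be_2,\be_3$.

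Treat each edge $F_I\cap\{t=1\}$ as a bar. Near the union of these edges, this defines a Hamiltonian $(\pi(x)-x)\cdot\xi$. The continuous map $\pi$ sends a neighborhood of each edge into that edge, and $\pi=\be_i$ near $\be_i$. Let $\chi$ be a cutoff that equals $1$ near the three edges. Take its support so thin that $\pi(x)\in F_I$ for all $x\in\operatorname{supp}\chi$ close to $F_I$. Define
\[
H(x,\xi)=\chi(x)\,(\pi(x)-x)\cdot\xi+(1-\chi(x))\big(2t_+\med(\xi_1,\xi_2,\xi_3)-x\cdot\xi\big).
\]
This is a Hamiltonian because the median is odd. The back side is $\{t<0\}$. We claim that
\begin{equation}\label{eq:med}
\bar u(0)\leq\med\big(\bar u(\be_1),\bar u(\be_2),\bar u(\be_3)\big).
\end{equation}

Fix $I$ and $0<t_1<1$. Let $U$ be the intersection of $\{t<t_1\}$ with a thin neighborhood of $F_I\cap\{t\leq t_1\}$. Take
\[
D=\sum_{i\in I}(x_i)_-^4+\sum_{j\notin I}x_j^4,\qquad\psi=-\kappa e^{\mu t},
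\]
with $\mu$ so large that $\cL\psi<0$. Since $\med(\xi_1,\xi_2,\xi_3)\leq\max_{i\in I}\xi_i$, on $U$ we have
\[
H(x,\xi)\leq\max_{i\in I}\,(z_i-x)\cdot\xi,\qquad z_i=\chi\pi(x)+2(1-\chi)t_+\be_i\in F_I .
\]
The function $D$ is convex and vanishes at $z_i$, so $(z_i-x)\cdot\nabla D(x)\leq-D(x)$. Also $t(z_i)-t(x)=\chi(1-t)+(1-\chi)|t|\geq0$. Therefore $H(x,\nabla\varphi)\leq-\lambda D$. Moreover $\partial_i\varphi<0$ for $i\in I$, and $\cL\varphi<0$ on $F_I$. Thus $\varphi$ is a barrier on $U$. Apply \eqref{eq:loc}, and let $\kappa\to0$ and $t_1\to1$. With \eqref{eq:barmax} this gives
\[
\bar u(0)\leq\max_{F_I\cap\{t=1\}}\bar u\leq\max_{i\in I}\bar u(\be_i).
\]
The minimum of the right side over $I$ is the median, which proves \eqref{eq:med}.

\subsection{Circuits}
A \emph{formula} is a function on $\R^N$ built from the coordinates by finitely many weighted means of two arguments and medians of three arguments. Every formula is a rule. The induction in the next proof is the majority argument of Baker and Pixley \cite{bp}.

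\begin{lemma}\label{le:formula}
Formulas with rational weights are dense in $\cR$.
\end{lemma}
\begin{proof}
Let $\Psi\in\cR$. We show that on each finite subset of $\R^N$ some formula agrees with $\Psi$. For two vectors $f,f'$ and all $a,b\in\R$, \eqref{eq:nonexp} gives
\[
a\Psi(f)+b\Psi(f')=\Psi(af)-\Psi(-bf')\leq\max_i(af_i+bf_i').
\]
So $(\Psi(f),\Psi(f'))$ lies in the convex hull of the points $(f_i,f_i')$. Hence a convex combination of the coordinates agrees with $\Psi$ at $f$ and $f'$, and such a combination is a formula.

For a set with at least three elements, omit three different elements in turn, and take the median of the three formulas supplied by induction. At each element at least two of them are correct, so the median is correct. Density now follows from \eqref{eq:nonexp} by taking fine nets of $[0,1]^N$. Finally, a formula depends continuously on its weights.
\end{proof}

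\begin{proposition}\label{pr:circuit}
Let $r_n/\eps_n^2\to\infty$. Let $E_1,\dots,E_m\subset\Omega\setminus\cO$ be disjoint closed cubes and let $\Psi_1,\dots,\Psi_m$ be formulas. If $d=2$, suppose that they are coordinates. Almost surely there are $r_n$-perturbations, displacing $o(n)$ points, such that $\sup_{x\in E_l}\|\Phi_n(x)-\Psi_l\|\to0$ for each $l$.
\end{proposition}
\begin{proof}
Write each formula as a tree, and place one small gate in $\Omega$ for each operation. Let the convex hulls of the gates be disjoint from each other, from the cubes and from $\cO$. Join a vertex of $E_l$ to the head of the outermost gate of $\Psi_l$. Join each foot of a gate to the head of the gate that computes the corresponding argument. If the formula or the argument is the coordinate $f_i$, join to $o_i$ instead.

The connections are simple polygonal arcs in $\Omega$ that turn by less than $\pi/2$ at each corner. An arc starts at a vertex $P$ of a cube or of the hull of a gate. It leaves in a direction $\be$ such that the rest of this polytope lies in $\{(x-P)\cdot\be<0\}$. It arrives at a head from the back side. Apart from their endpoints, the arcs avoid the polytopes, the labeled points and each other.

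Such arcs exist. The complement in $\Omega$ of finitely many disjoint compact convex sets is connected, sharp corners can be cut, and for $d\geq3$ arcs in general position do not meet. For $d=2$ there are no gates, and we draw the arcs one at a time. Each cube is joined to a single labeled point. So at every stage the cubes, the labeled points and the arcs form disjoint contractible polyhedra, whose complement in $\Omega$ is connected.

Prescribe $H$ along every gate and every segment of an arc as in the previous subsection. Near $o_i$ prescribe the sink at $o_i$. Along $E_l$ minus its chosen vertex, prescribe the sink at that vertex. These prescriptions are compatible. At a point $P\notin\cO$ where one piece ends and the next begins, we use the Hamiltonian of the next piece. On its back side it is the sink at $P$, and near $P$ the previous piece minus $P$ lies in that open half-space. A partition of unity thus gives a Hamiltonian that agrees with the prescribed one near every point of the construction.

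Take the perturbations of Lemma \ref{le:mp}. By the second variant of \eqref{eq:wire}, $\bar u$ is bounded on $E_l$ by its value at the chosen vertex. Apply \eqref{eq:wire}, \eqref{eq:avg} and \eqref{eq:med} along the tree, and use $\bar u(o_i)\leq f_i$ at the leaves. This gives $\bar u\leq\Psi_l(f)$ on $E_l$ for every $f$. Since $\Psi_l(-f)=-\Psi_l(f)$, it follows that $u_n\to\Psi_l(f)$ uniformly on $E_l$. By \eqref{eq:nonexp}, the convergence is also uniform in $f\in[0,1]^N$.
\end{proof}

\subsection{Proof of Theorem \ref{th:universal}}
There are countably many finite families of rational cubes and formulas with rational weights. Almost surely, Proposition \ref{pr:circuit} holds for all of them. Let $\Phi$ be as in the theorem and let $j\geq1$. By Lemma \ref{le:formula} and the regularity of Lebesgue measure, there is such a family with
\[
\Big|\Omega\setminus\bigcup_lE_l\Big|+\sum_l\int_{E_l}\|\Phi(x)-\Psi_l\|\,dx<\frac1j .
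\]
In case (ii) the $\Psi_l$ can be taken to be coordinates. The diameter of $\cR$ is at most $1$. So there is $n_j$ such that, for every $n\geq n_j$, some $r_n$-perturbation displaces at most $n/j$ points and satisfies $\int_\Omega\|\Phi_n-\Phi\|\,dx<2/j$. We may assume that $n_j$ is strictly increasing. Using the $j$th family for $n_j\leq n<n_{j+1}$ proves the theorem. \qed

\section{Conclusion}\label{se:concl}
For $p>d$ and polynomially decaying length scales with $n\eps_n^{d+2}\gg\ln n$, the hypergraph $p$-Laplacian equation tolerates displacements of the data of size $o(\eps_n^2)$, and no larger order. Above this threshold, and for $d\geq3$, its limits are restricted only by monotonicity and affine equivariance. When $\eps_n^2\ll\delta_n$, convergence to the weighted $p$-Laplacian thus depends on a cancellation in the sample that the transport distance does not detect.

The results are asymptotic, and the displacements are designed for the purpose. We make no claim about independent noise of the same size. We also do not claim that the condition $n\eps_n^{d+2}\gg\ln n$ is necessary for unperturbed samples. The full set of limits in dimension two, and the set of limits when $r_n$ is comparable to $\eps_n^2$, are not determined here.

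\end{document}
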